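# Strong solvability and a global maximum principle for drift-controlled forward-backward stochastic systems with threshold delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a forward-backward stochastic control system whose delay is determined by the state through a threshold condition. The control is added to the drift, and its domain is compact and possibly nonconvex. We ask which controls admit a state adapted to the driving Brownian motion.

For a scalar, uniformly nondegenerate equation with smooth bounded coefficients and a speed function with nonvanishing derivative, such a control must have infinite variation on every interval where the diffusion coefficient is sensitive to a delayed value generated by the noise. This obstruction is sharp on the Hölder scale. In any dimension, suppose that the coefficients are bounded and Lipschitz and that the control can act transversally to the level sets of the smooth speed function. Then every bounded control acquires a strong solution after an arbitrarily small perturbation that is Hölder continuous of every order below one. Every admissible control also acquires one after a change, within the control domain, on a set of arbitrarily small measure.

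When the diffusion matrix has a bounded inverse and the generator is Lipschitz, we deduce a necessary and sufficient global maximum principle.

**Key words:** State-dependent delay; forward-backward stochastic control systems; strong solutions; nonconvex control domain; global stochastic maximum principle.

**AMS subject classifications.** 93E20, 60H10, 34K43, 34K50, 49K45.

## 1. Introduction

Let $W$ be a $d$-dimensional Brownian motion with augmented natural filtration $\mathbb F=(\mathscr F_t)$. Fix $T,\delta>0$, a compact set $U\subset\mathbb R^n$, and a positive function $v$ on $\mathbb R^n$, called the speed. We consider the state equation

$$
\begin{cases}
dx(t)=\big[b(x(t),x_a(t))+u(t)\big]dt+\sigma(x(t),x_a(t))\,dW(t),& t\in[0,T],\\[1mm]
x_a(t)=x(a(t)),\qquad \displaystyle\int_{a(t)}^t v(x(s))\,ds=\delta,\\[1mm]
x(t)=\xi(t),& t\le0,
\end{cases}\tag{1.1}
$$

together with the backward equation

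$$
dy(t)=-f(t,x(t),x_a(t),y(t),z(t),u(t))\,dt+z(t)\,dW(t),\qquad y(T)=g(x(T),x_a(T)).\tag{1.2}
$$

The delay $t-a(t)$ is the time needed to travel the distance $\delta$ at speed $v(x)$. Such *threshold delays* are standard in models of transport and maturation [11, 22]. The constant delay corresponds to $v\equiv1$.

Let $\mathcal U_{ad}$ be the set of $U$-valued $\mathbb F$-progressive processes. We call $(x,u)$ a *strong pair* if $u$ is bounded and $\mathbb F$-progressive, $x$ is continuous and $\mathbb F$-adapted, and (1.1) holds. The pair is *admissible* if also $u\in\mathcal U_{ad}$.

**Problem (O).** Minimize $J(x,u):=y(0)$ over all admissible strong pairs.

For nonconvex control domains, the stochastic maximum principle with controlled diffusion is due to Peng [21]. Hu [10] obtained it for recursive costs. Constant delays were treated by Meng, Shi, Wang, and Zhang [19] and by Guatteri and Masiero [7]. Li [17], whose work is our starting point, combined a constant delay with a recursive cost. In all these works, every admissible control determines an $\mathbb F$-adapted state, and a spike variation of length $\varepsilon$ moves that state by $O(\sqrt\varepsilon)$.

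For state-dependent delays, Jiang, Mendico, Wei, Zeng, and Zheng [13] study deterministic control problems. Uncontrolled stochastic equations were considered by Kazmerchuk and Wu [14] and Akhtari [1]. The basic obstacle is that a change of the state changes the time at which a nondifferentiable path is read. Stochastic equations without strong solutions have been known since Tsirelson [23]; see Le Jan and Raimond [16], Hess-Childs and Rowan [9], and Luo and Zhao [18] for equations with rough coefficients. We know of no published result describing which controls make (1.1) strongly solvable, or even showing that Problem (O) has an admissible pair.

The answer is suggested by a scaling argument. Consider two solutions with the same past. Let $A$ be the difference of their clocks $\int v(x)\,dt$, and let $m$ be proportional to the difference of their controls. Heuristically,

$$
dA=D\,dt,\qquad dD=m\,dt+\sqrt{\gamma|A|}\,dB.\tag{1.3}
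$$

For $m=0$ this is an equation of Gomez, Lee, Mueller, Neuman, and Salins [6], which has solutions leaving the origin. Over a time $\tau$ one expects $A\sim\tau^3$ and $D\sim\tau^2$. To counteract this, a control must vary by an amount of order $\tau$ on every time scale $\tau$.

There are two difficulties in making this precise. First, an adapted control can depend on the noise in an arbitrary measurable way, so an obstruction cannot rely on uniqueness in law. We compare a strong pair with its copy under a slightly resampled noise, and show that keeping the two close costs total variation at a fixed rate. Second, the instability occurs at all small scales. We construct strong pairs by stabilizing one scale at a time.

The contributions of this paper are as follows.

1. **Bounded variation is impossible** (Theorem 5.3). Suppose that $n=d=1$, that $\sigma$ is smooth and uniformly positive, and that $v'\ne0$. Almost surely, the control of any strong pair has infinite variation on every interval where $a(t)>0$ and the derivative of $\sigma$ in its delayed argument is nonzero.
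2. **Every Hölder exponent below one is possible** (Theorem 6.3). This holds in any dimension and for degenerate noise, provided the control can act transversally to the level sets of $v$. The critical Hölder exponent in the scalar case is therefore exactly one (Corollary 6.4).
3. **Two control values suffice** (Theorem 6.6). Under the same transversality condition, the controls admitting a strong solution are dense in $\mathcal U_{ad}$ for Ekeland's metric, with no convexity assumption on $U$.
4. **A global maximum principle holds** (Theorem 7.2). If $\sigma$ has a bounded inverse, we identify the value of Problem (O) and characterize its optimal pairs, although ordinary spike variations may admit no state at all.

All results assume bounded Lipschitz $b,\sigma$ and a smooth bounded speed that is bounded away from zero. Unlike [17], we let the control enter the state equation only through the drift, additively and without delay. The obstruction is proved only for scalar equations.

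Several tools are borrowed. The reduction to a constant delay by a change of time is classical [22]. The substitution $A\mapsto A|A|$ comes from [6], and the corrector in Section 4 is a perturbed test function [15]. The iterations in Section 6 follow the pattern of convex integration [4, 20]. The verification argument in Section 7 is standard in the weak formulation [5, 8]. What is new there is that strong pairs approach the weak value.

Section 2 collects preliminary results. Section 3 derives the variational equations, and Section 4 decomposes the squared delayed increment appearing in them. Section 5 treats controls of bounded variation. Section 6 constructs strong pairs, and Section 7 proves the maximum principle.

## 2. Preliminaries

We write $\chi$ for the delayed argument of the coefficients. The class $C_b^k$ consists of the $C^k$ functions that are bounded together with their derivatives up to order $k$. For an open interval $I$, $\operatorname{Var}_I(u)\in[0,\infty]$ is the total variation on $I$ of the distributional derivative of $u$. We set
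$$\|w\|_\alpha=\sup|w|+\sup_{0<|t-s|\le1}\frac{|w(t)-w(s)|}{|t-s|^\alpha}.$$
The constant $K$ may vary between occurrences.

**Assumption 1.**

(i) The initial path $\xi$ is deterministic. The functions $\xi,b,\sigma$ are bounded and Lipschitz.

(ii) $v\in C_b^3(\mathbb R^n)$ and $0<v_0\le v\le v_1$.

(iii) There are $u_1,u_2\in U$ such that $e:=u_1-u_2$ satisfies $\partial_ev(x)\ne0$ for every $x\in\mathbb R^n$.

For $n=1$, condition (iii) says that $U$ has at least two points and $v'$ does not vanish. Assumption 1 is in force throughout.

For a continuous path $x$ extending $\xi$, put
$$\theta_x(t)=\int_0^tv(x(s))\,ds,\qquad a_x(t)=\theta_x^{-1}(\theta_x(t)-\delta).$$

**Lemma 2.1.** *We have $\delta/v_1\le t-a_x(t)\le\delta/v_0$. The function $a_x$ is increasing and $(v_1/v_0)$-Lipschitz, and*
$$|a_x(t)-a_{x'}(t)|\le\frac2{v_0}\sup_{s\le t}|\theta_x(s)-\theta_{x'}(s)|.$$
*In particular, $x\mapsto x(a_x(\cdot))$ is continuous for the uniform norm.*

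*Proof.* The first assertions follow from the bounds on $v$. For the displayed inequality, write $a=a_x(t)$ and $a'=a_{x'}(t)$. Then
$$v_0|a-a'|\le|\theta_x(a)-\theta_x(a')|\le|\theta_x(t)-\theta_{x'}(t)|+|\theta_{x'}(a')-\theta_x(a')|.\qquad\square$$

**Proposition 2.2.** *Equation (1.1) with $u=0$ has a weak solution, and its law $\mathbb Q$ is unique.*

*Proof.* For any weak solution, $X=x\circ\theta_x^{-1}$ solves
$$dX(s)=\frac{b(X(s),X(s-\delta))}{v(X(s))}\,ds+\frac{\sigma(X(s),X(s-\delta))}{\sqrt{v(X(s))}}\,dB(s)$$
up to the stopping time $\theta_x(T)$, for a Brownian motion $B$. This equation has a constant delay, Lipschitz coefficients, and a deterministic initial segment, so it has a pathwise unique strong solution. Since $\theta_x^{-1}(s)=\int_0^sv(X(r))^{-1}dr$, the law of $x$ is determined. Reversing the time change gives existence. $\square$

**Lemma 2.3.** *Let $W^\varepsilon$ be Brownian motions converging to $W$ uniformly on $[0,T]$ in probability. If $\Phi$ is a Borel map from path space to a separable metric space, then $\Phi(W^\varepsilon)\to\Phi(W)$ in probability.*

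*Proof.* By Lusin's theorem, $\Phi$ is uniformly continuous on compact sets of Wiener measure arbitrarily close to one. $\square$

The next lemma describes squared increments at all lags simultaneously. Its exponents are chosen for convenience.

**Lemma 2.4.** *Let $X$ be a real Itô process on $[0,\infty)$ with bounded drift and $d\langle X\rangle=c(s)\,ds$, where $c$ is bounded and continuous. Put $X(s)=X(0)$ for $s<0$. There is an almost surely $C^1$ random field $R(s,h)$, defined for $s\ge0$ and $|h|\le1/2$, such that $R(s,h)$ depends only on $(X,c)$ up to time $s+2|h|$, and*
$$
\begin{gathered}
|X(s+h)-X(s)|\le K|h|^{0.49},\qquad |R|\le K|h|^{1.49},\qquad |R_h|\le K|h|^{0.36},\\
\big|R_s-(X(s+h)-X(s))^2+c(s)|h|\big|\le K|h|^{1.04}.
\end{gathered}\tag{2.1}
$$
*Here $s$ ranges over any bounded set, and $K$ is a finite random variable.*

*Proof.* The first bound follows from Kolmogorov's criterion. For $|h|\le1$, define
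$$R^0(s,h)=\int_0^s\big[(X(r+h)-X(r))^2-c(r)|h|\big]dr.$$
For $h>0$, Itô's formula and the stochastic Fubini theorem give
$$R^0(s,h)=2\int_0^{s+h}\Big(\int_{(q-h)^+}^{q\wedge s}(X(q)-X(r))\,dr\Big)dX(q)+O(h^2).$$
The inner integral is $O(h^{3/2})$ in every $L^p$. Hence $\|R^0(s,h)\|_{L^p}\le K_ph^{3/2}$.

For $2^{-j-1}\le h\le2^{-j}$, take a grid of mesh $2^{-4j}$ in $(s,h)$. Markov's inequality with large $p$ and the Borel–Cantelli lemma give $|R^0|\le Kh^{1.49}$ at all grid points. Since $R^0$ is jointly $0.49$-Hölder, the bound extends to all points. It also holds for $h<0$, because a shift of the integration variable gives $R^0(s,h)-R^0(s,|h|)=O(|h|^{1.98})$.

Now set $R(s,0)=0$ and
$$R(s,h)=|h|^{-9/8}\int_h^{h+|h|^{9/8}}R^0(s,k)\,dk.$$
Then $|R|\le K|h|^{1.49}$ and $|R_h|\le K|h|^{1.49-9/8}$. For $k$ in the range of integration,
$$|R^0_s(s,k)-R^0_s(s,h)|\le K|h|^{0.49}|h|^{0.49\cdot9/8}+K|h|^{9/8}\le K|h|^{1.04}.$$
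This proves (2.1). The same bounds show that $R$ is $C^1$ across $h=0$. $\square$

## 3. The variational equations

Sections 3–5 also use the following assumption.

**Assumption 2.** $n=d=1$, $\sigma\in C_b^2(\mathbb R^2)$, and $\inf\sigma>0$.

Fix a strong pair $(x,u)$, and define the random open set
$$\mathcal O=\{t\in(0,T):\ a(t)>0,\ \sigma_\chi(x(t),x_a(t))\ne0\}.$$
Write $\theta=\theta_x$ and $\vartheta=\theta-\delta$. For $s\ge0$, let $X(s)=x(\theta^{-1}(s))$. Then $x_a(t)=X(\vartheta(t))$ whenever $a(t)\ge0$.

After continuing $x$ beyond $T$ with frozen coefficients, we may apply Lemma 2.4 to $X$, with
$$c(\theta(t))=\sigma(x(t),x_a(t))^2/v(x(t)).$$

Fix $t_0\in(0,T)$, and put
$$G(t)=v'(x(t))\,\sigma_\chi(x(t),x_a(t)),\qquad \gamma=G(t_0)^2c(\vartheta(t_0)).$$
Let $\Lambda_N$ be the event on which $t_0\in\mathcal O$, $|x(t_0)|\le N$, $\gamma\ge1/N$, and (2.1) holds with constant $N$ whenever $s+2|h|<\theta(t_0)$. Then $\Lambda_N\in\mathscr F_{t_0}$, and $\bigcup_N\Lambda_N=\{t_0\in\mathcal O\}$ up to a null set. We work on a fixed $\Lambda_N$.

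Let $\tau_0=\min(\delta/4,1/2)/v_1$. For $\eta\in(0,1]$, let $S$ be the first time after $t_0$ at which
$$|x(t)-x(t_0)|+|G(t)^2-G(t_0)^2|+|c(\vartheta(t))-c(\vartheta(t_0))|\ge\eta,$$
capped at $(t_0+\tau_0)\wedge T$. By continuity, $S>t_0$. Finally, fix $t_1\in(t_0,T]$ and put $S_1=S\wedge t_1$.

We now vary the noise. On an enlarged space, take an independent Brownian motion $\widetilde W$. For $0<\varepsilon<1$, set $W^\varepsilon=W$ on $[0,t_0]$ and
$$dW^\varepsilon=\sqrt{1-\varepsilon^3}\,dW+\varepsilon^{3/2}d\widetilde W\qquad\text{after }t_0.$$
The pair $(x,u)$ is a nonanticipative Borel functional of $W$. Apply the same functional to $W^\varepsilon$, and call the result $(x^\varepsilon,u^\varepsilon)$. It solves (1.1) driven by $W^\varepsilon$ and agrees with $(x,u)$ up to $t_0$. By Lemma 2.3, with $\hat u=u^\varepsilon-u$,
$$\sup_t|x^\varepsilon(t)-x(t)|+\int_0^T|\hat u(t)|\,dt\longrightarrow0\quad\text{in probability}.\tag{3.1}$$

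Extend $\hat u$ by zero to negative times, and put $\hat u_\nu(t)=\nu^{-1}\int_{t-\nu}^t\hat u(s)\,ds$. Choose $\nu=\nu(\varepsilon)$ so small that $r:=\hat u-\hat u_\nu$ satisfies $\mathbb E\int_0^T|r|\,dt\le\varepsilon^2$. Define
$$A=\theta_{x^\varepsilon}-\theta,\qquad D=v(x^\varepsilon)-v(x),\qquad m=v'(x(t_0))\,\hat u_\nu,$$
$$\rho=\big(A^4+D^6+(m^4+\varepsilon^4)^3\big)^{1/12},\qquad \mathcal V=\int_{t_0}^{t_1}|\dot m|\,dt.$$
Thus $|A|\le\rho^3$, $|D|\le\rho^2$, $|m|\le\rho$, and $\varepsilon\le\rho\le K$.

On $[t_0,S]$ we have $|A|\le\min(\delta/4,1/2)$ and $\vartheta+2|A|<\theta(t_0)$. Both solutions therefore read their common past, and
$$x_a^\varepsilon-x_a=X(\vartheta+A)-X(\vartheta)=:\Delta X.$$

Until the end of Section 5, constants may depend on $N$ and on the bound for $u$, but not on $\varepsilon,\eta,t_1$. The symbol $o(1)$ denotes convergence to zero in probability on $\Lambda_N$ as $\varepsilon\to0$. By (3.1), the choice of $\nu$, and $m(t_0)=0$, we have for every $\kappa>0$
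$$\int_{t_0}^{S_1}\Big(\rho^\kappa+\frac{|r|}{\rho}\Big)dt=o(1),\qquad \sup_{[t_0,S_1]}\rho\le K\mathcal V+o(1).\tag{3.2}$$

**Lemma 3.1.** *On $[t_0,S]$, we have $dA=D\,dt$ and $dD=\mu\,dt+dM$, where $M$ is a continuous martingale and*
$$|\Delta X|\le K\rho^{1.47},\qquad |\mu-m|\le K\big(\eta\rho+\rho^{1.47}+|r|\big),$$
$$\Big|\frac{d\langle M\rangle}{dt}-G^2(\Delta X)^2-2\beta\varepsilon^3\Big|\le K\rho^{3.47}$$
*for a process $\beta$ with $K^{-1}\le\beta\le K$. In particular, $d\langle M\rangle/dt\le K\rho^{2.94}$.*

*Proof.* The bound on $\Delta X$ follows from (2.1). Since $v'\ne0$ and $|x|\le N+1$, we have $|x^\varepsilon-x|\wedge1\le K|D|$. Itô's formula gives
$$\mu=v'(x)\hat u+O(|D|+|\Delta X|).$$
Also $v'(x(t))/v'(x(t_0))=1+O(\eta)$. This proves the bound on $\mu-m$.

Let $\Sigma=v'(x)\sigma(x,x_a)$, and define $\Sigma^\varepsilon$ in the same way from $x^\varepsilon$. Then
$$\frac{d\langle M\rangle}{dt}=(\Sigma^\varepsilon-\Sigma)^2+2\big(1-\sqrt{1-\varepsilon^3}\big)\Sigma\Sigma^\varepsilon.$$
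Taylor's formula gives $\Sigma^\varepsilon-\Sigma=G\,\Delta X+O(\rho^2)$. The assertion follows with
$$\beta=\varepsilon^{-3}\big(1-\sqrt{1-\varepsilon^3}\big)\Sigma^2\in[\Sigma^2/2,\Sigma^2].\qquad\square$$

## 4. The decomposition of $(\Delta X)^2$

We next replace $(\Delta X)^2$ by its average $c(\vartheta)|A|$ inside time integrals.

Let $\mathcal C_k$ be the class of functions $\Psi(A,D,m,\varepsilon)$ on $\mathbb R^4\setminus\{0\}$ such that $\Psi$ and all its derivatives in $D$ are $C^1$, and
$$\Psi(\lambda^3A,\lambda^2D,\lambda m,\lambda\varepsilon)=\lambda^k\Psi(A,D,m,\varepsilon),\qquad\lambda>0.$$
Then $|\Psi|\le K\rho^k$. A derivative in $A$, $D$, or $m$ lowers the exponent by $3$, $2$, or $1$, respectively. We allow $\Psi$ to depend on $\mathscr F_{t_0}$-measurable parameters, provided these bounds are uniform.

**Lemma 4.1.** *For $\Psi\in\mathcal C_{-3}$,*
$$\Big|\int_{t_0}^{S_1}\Psi\,\big[(\Delta X)^2-c(\vartheta)|A|\big]dt\Big|\le K\mathcal V+o(1).$$

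*Proof.* The process $\mathcal R(t)=R(\vartheta(t),A(t))$ is adapted and $C^1$. Since $\dot\vartheta=v(x)$ and $\dot A=D$, the bounds (2.1) give
$$(\Delta X)^2=c(\vartheta)|A|+\frac{\dot{\mathcal R}}{v(x)}+O(\rho^{3.08}),\qquad |\mathcal R|\le K\rho^{4.47}.\tag{4.1}$$
By (3.2), the remainder contributes $o(1)$ to the integral. For the middle term, integration by parts gives
$$\int_{t_0}^{S_1}\frac{\Psi}{v(x)}\,d\mathcal R=\Big[\frac{\Psi\mathcal R}{v(x)}\Big]_{t_0}^{S_1}-\int_{t_0}^{S_1}\mathcal R\,d\Big(\frac{\Psi}{v(x)}\Big).$$
The boundary term is bounded by $K\sup\rho$.

By Itô's formula and Lemma 3.1, the drift of $\Psi/v(x)$ is
$$O\big(\rho^{-4.06}+\rho^{-5}|r|+\rho^{-4}|\dot m|\big),$$
and its quadratic variation has density $O(\rho^{-7.06})$. Hence the drift of the last integral is
$$O\big(\rho^{0.41}+|r|/\rho+|\dot m|\big),$$
and its martingale part has quadratic variation at most $K\int\rho^{1.88}dt=o(1)$. The conclusion follows from (3.2). $\square$

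## 5. Analysis of controls with bounded variation

The averaged equations have the generator
$$\mathcal L=\mathcal L_0+m\,\partial_D+\beta\varepsilon^3\partial_D^2,\qquad \mathcal L_0=D\,\partial_A+\frac\gamma2|A|\,\partial_D^2.$$
We construct a function of degree one on which $\mathcal L$ is uniformly positive. Its derivative in $m$ is then bounded, so the control can decrease it only by spending total variation.

**Lemma 5.1.** *Let $\gamma,\beta$ range over a compact subset of $(0,\infty)$. There are $c_0>0$ and functions $F\in\mathcal C_1$, depending continuously on $\gamma$ with uniform bounds and independent of $\beta$, such that $\mathcal LF\ge c_0$ for $\varepsilon>0$.*

*Proof.* **Step 1: the Kolmogorov kernel.** Put
$$Q_s(q,D)=\frac{D^2}{s}+\frac{3qD}{s^2}+\frac{3q^2}{s^3},\qquad k_s=s^{-2}\exp(-Q_s).$$
The form $Q_s$ is bounded below by a positive multiple of $D^2/s+q^2/s^3$. Direct differentiation gives $\partial_sk_s=(D\partial_q+\partial_D^2)k_s$.

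For $\ell\ge0$, define
$$F_0(q,D,\ell)=\int_0^\infty s^{-3/4}\big(1-\mathbf 1_{\{s>\ell\}}\exp(-Q_s(q,D))\big)ds.$$
This function is smooth away from $(q,D,\ell)=0$, up to the boundary $\ell=0$. It has degree one when $q,D,\ell$ have weights $6,2,4$. Integration by parts yields
$$(D\partial_q+\partial_D^2)F_0=-\int_\ell^\infty s^{5/4}\partial_sk_s\,ds=\ell^{5/4}k_\ell+\frac54\int_\ell^\infty s^{1/4}k_s\,ds>0,$$
where the boundary term is zero if $\ell=0$.

Substitute $q=\gamma A|A|/4$, which is a $C^1$ function of $A$. Write
$$\varrho=(A^4+D^6+\ell^3)^{1/12},\qquad \mathcal E=|A|\varrho^{-3}+D^2\varrho^{-4}.$$
Since $\mathcal L_0F_0=\frac\gamma2|A|(D\partial_q+\partial_D^2)F_0$, homogeneity and compactness give
$$\mathcal L_0F_0\ge K^{-1}|A|\varrho^{-3}.$$

**Step 2: positivity at $A=0$.** We have
$$\mathcal L_0(AD\varrho^{-4})=D^2\varrho^{-4}+O(|A|\varrho^{-3}).$$
Thus, for small $c_1>0$, the function $F_1=F_0+c_1AD\varrho^{-4}$ satisfies $\mathcal L_0F_1\ge c_2\mathcal E$ for some $c_2>0$.

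On the half-line $A=D=0$, $\ell>0$, we have $\partial_DF_1=0$ and $\partial_D^2F_1>0$. Working on $\{\varrho=1\}$ and rescaling, we obtain, with $c_3>0$,
$$|\partial_DF_1|\le K\varrho^{-1}\sqrt{\mathcal E},\qquad \partial_D^2F_1\ge\varrho^{-3}(c_3-K\mathcal E).$$

**Step 3: the terms containing $m$ and $\varepsilon$.** Set $\ell=L^4(m^4+\varepsilon^4)$, where $L\ge1$. Then $|m|/\varrho$ and $\varepsilon/\varrho$ are at most $1/L$. Young's inequality gives, with constants independent of $L$,
$$\mathcal LF_1\ge\Big(\frac{3c_2}4-\frac KL\Big)\mathcal E-K_1m^2\varrho^{-2}+c_3\beta\varepsilon^3\varrho^{-3}.$$

Let $F_2=mD\varrho^{-2}$. Direct computation gives
$$m\,\partial_DF_2=m^2\varrho^{-2}(1-D^6\varrho^{-12}),\qquad |\mathcal L_0F_2|+\varrho^3|\partial_D^2F_2|\le K\frac{|m|}{\varrho}\mathcal E.$$
Hence $\mathcal LF_2\ge m^2\varrho^{-2}-K\mathcal E/L$.

Take $F=F_1+(K_1+1)F_2$, and then choose $L$ large. We obtain
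$$\mathcal LF\ge\frac{c_2}2\mathcal E+m^2\varrho^{-2}+c_3\beta\varepsilon^3\varrho^{-3}.$$
The right side has degree zero and is positive on the compact set $\{\varrho=1,\ \varepsilon\ge0\}$. This proves the lemma. $\square$

For $k\in\mathbb R$, write $u_{[k]}(t)=u(t)-kt$.

**Proposition 5.2.** *There are $\eta,c_N>0$ such that, for every $t_1$ and $k$,*
$$\operatorname{Var}_{(t_0,t_1)}(u_{[k]})\ge c_N(t_1-t_0)\qquad\text{a.s. on }\Lambda_N\cap\{S\ge t_1\}.$$

*Proof.* Apply Itô's formula to $F(A,D,m,\varepsilon)$ on $[t_0,S_1]$. The regularity of $F$ suffices because $A$ and $m$ are continuous and of finite variation.

The martingale part has quadratic variation at most $K\int\rho^{0.94}dt=o(1)$. Moreover, $|F|\le K\rho$ and $|F_m|\le K$. Lemma 3.1 and (3.2) therefore give
$$\int_{t_0}^{S_1}\Big[DF_A+mF_D+\beta\varepsilon^3F_{DD}+\frac12G^2(\Delta X)^2F_{DD}-K\eta\Big]dt\le K\mathcal V+o(1).$$

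By the definition of $S$,
$$\tfrac12G^2F_{DD}\ge\Psi:=\tfrac12G(t_0)^2F_{DD}-K\eta\rho^{-3}.$$
Since $\Psi\in\mathcal C_{-3}$, Lemma 4.1 allows us to replace $\Psi(\Delta X)^2$ by $\Psi c(\vartheta)|A|$. This last expression is at least $\frac\gamma2|A|F_{DD}-K\eta$. Consequently,
$$\int_{t_0}^{S_1}(\mathcal LF-K\eta)\,dt\le K\mathcal V+o(1).$$
Choose $\eta$ so that $K\eta\le c_0/2$. Then
$$\frac{c_0}2(S_1-t_0)\le K\mathcal V+o(1).\tag{5.1}$$

Let $I=(t_0,t_1)$. The function $\hat u$ vanishes before $t_0$. If it has finite variation on $I$, its jump at $t_0$ is at most $\operatorname{Var}_I(\hat u)+|I|^{-1}\int_I|\hat u|$. Averaging does not increase variation, so
$$\mathcal V\le K\operatorname{Var}_I(\hat u)+o(1)\le K\big[\operatorname{Var}_I(u^\varepsilon_{[k]})+\operatorname{Var}_I(u_{[k]})\big]+o(1).$$
The variable $\operatorname{Var}_I(u_{[k]})$ is a Borel functional of $W$ with values in $[0,\infty]$. By Lemma 2.3, $\operatorname{Var}_I(u^\varepsilon_{[k]})$ converges to it in probability. Letting $\varepsilon\to0$ in (5.1) proves the assertion. $\square$

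**Theorem 5.3.** *Let Assumptions 1 and 2 hold, and let $(x,u)$ be any strong pair. Almost surely,*
$$\operatorname{Var}_I(u)=\infty\qquad\text{for every nonempty open interval }I\subset\mathcal O.$$

*Proof.* Define the jointly measurable process
$$\Theta(t)=\inf_{k\text{ rational}}\ \limsup_{j\to\infty}\ j\operatorname{Var}_{(t,t+1/j)}(u_{[k]}).$$
Since $S>t_0$, Proposition 5.2 gives $\Theta(t_0)\ge c_N$ almost surely on $\Lambda_N$. Both $t_0$ and $N$ were arbitrary. By Fubini's theorem, almost surely $\Theta>0$ almost everywhere on $\mathcal O$.

Suppose that a path of $u$ has finite variation on $I$. Let $\dot u$ be the density of the absolutely continuous part of $du$. The differentiation theorem for measures gives
$$j\operatorname{Var}_{(t,t+1/j)}(u_{[k]})\longrightarrow|\dot u(t)-k|$$
for almost every $t\in I$ and all rational $k$. Hence $\Theta=0$ almost everywhere on $I$, so $I$ cannot be contained in $\mathcal O$. $\square$

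## 6. Analysis of approximate pairs

We return to arbitrary $n,d$ and use only Assumption 1.

**Definition 6.1.** A pair $(x,u)$ of $\mathbb F$-progressive processes, with $x$ continuous and extending $\xi$ and with $u$ bounded, is *$\varepsilon$-approximate* if
$$dx=(\hat b+u)\,dt+\hat\sigma\,dW,$$
where $\hat b,\hat\sigma$ are progressive, $|\hat b|\le\|b\|_\infty$, $|\hat\sigma|\le\|\sigma\|_\infty$, and the defect
$$\mathfrak d(t)=|\hat b(t)-b(x(t),x_a(t))|+|\hat\sigma(t)-\sigma(x(t),x_a(t))|$$
satisfies $\mathbb P(\sup_t\mathfrak d(t)>\varepsilon)\le\varepsilon$.

We will use two elementary facts.

**(F1)** Take a finite time grid, and let $[t]$ be its last point not exceeding $t$. The *sampled equation* is (1.1) with $x_a(t)$ replaced by $x_a([t])$. On each grid interval it is a Lipschitz equation, so it has an adapted solution. By Lemma 2.1 and Kolmogorov's criterion, this solution is $\varepsilon$-approximate once the mesh is small enough. The required mesh depends on $u$ only through its bound.

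**(F2)** Suppose that $(x^k,u^k)$ is $\varepsilon_k$-approximate, that $\varepsilon_k\to0$, and that the controls are uniformly bounded. If $x^k\to x$ uniformly in probability and $u^k\to u$ in $L^2(dt\otimes\mathbb P)$, then $(x,u)$ is a strong pair. Indeed, the coefficients converge in $L^2$ by Lemma 2.1 and bounded convergence.

The main step is that a small correction of the control makes the defect arbitrarily smaller while hardly moving the state.

**Lemma 6.2.** *Given $M>0$ and $\alpha,\kappa\in(0,1)$, there is $\varepsilon>0$ with the following property. For every $\varepsilon$-approximate pair $(x^0,u^0)$ with $|u^0|\le M$, and every $\varepsilon'>0$, there is an $\varepsilon'$-approximate pair $(x,u^0+we)$, with $w$ real-valued, such that*
$$\|w\|_\alpha\le\kappa\quad\text{a.s.},\qquad \mathbb P\big(\sup_t|x-x^0|>\kappa\big)\le\kappa.$$

*Proof.* **Step 1: construction.** Choose $\eta\in(0,1/12)$ such that $(2+\alpha)(1/3+2\eta)<1$. For small $h>0$, put
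$$\varepsilon=h^{1/2-\eta},\qquad \lambda=h^{-1/3-2\eta}.$$
Note that $\lambda h\le\varepsilon$.

Choose $R_0$ so large that any Itô process starting at $\xi(0)$, with drift bounded by $\|b\|_\infty+M+|e|$ and diffusion bounded by $\|\sigma\|_\infty$, reaches norm $R_0$ by time $T$ with probability at most $\kappa/2$. Constants below may depend on $R_0$, but not on $h$, the grid, or the given pair.

Take a grid of mesh at most $h$, and write $\chi(t)=x_a([t])$. We solve the sampled equation with control $u^0+we$, coupled with
$$\dot w=-3\lambda w-\frac{3\lambda^2D+\lambda^3A}{\partial_ev(x)},\qquad w(0)=0,\tag{6.1}$$
where now $A=\theta_x-\theta_{x^0}$ and $D=v(x)-v(x^0)$. Put
$$\zeta=\big(\lambda^2A,\ \lambda D,\ \partial_ev(x)\,w\big)^\top,\qquad \Xi(t)=x(t)-x^0(t)-e\int_0^tw(s)\,ds.$$

Let $S$ be the infimum, capped at $T$, of the times $t$ at which one of the following occurs:

- (a) $|x(t)|\ge R_0$;
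- (b) the defect of $(x^0,u^0)$ exceeds $\varepsilon$, or $|x^0(t)-x^0(s)|>\varepsilon$ for some $s$ with $0\le t-s\le(2+v_1)h/v_0$;
- (c) $|\Xi(t)|\ge h^{1/2-2\eta}$;
- (d) $|\zeta(t)|\ge\lambda^2h$;
- (e) $|x(t)-x^0(t)|\ge1$.

On each grid interval, the system for $(x,A,w)$ is locally Lipschitz, and it stays bounded until $S$. It therefore has an adapted solution up to $S$. After $S$, keep $w$ constant and continue the sampled equation.

By (a) and (d), we have $|w|\le K\lambda^2h$ and $|\dot w|\le K\lambda^3h$ on $[0,T]$. Interpolation gives
$$\|w\|_\alpha\le K\lambda^{2+\alpha}h.\tag{6.2}$$
This is at most $\kappa$ for small $h$.

**Step 2: the difference of the coefficients.** Up to $S$, the segment from $x^0+\Xi$ to $x$ is parallel to $e$ and lies in a fixed ball. On this ball $|\partial_ev|$ is bounded below. Hence
$$|x-x^0|\le K(|D|+|\Xi|)\le K(\lambda h+|\Xi|).\tag{6.3}$$
In particular, (e) cannot cause the stopping when $h$ is small.

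Since $|A|\le h$ up to $S$, Lemma 2.1 gives $|a_x([t])-a_{x^0}(t)|\le(2+v_1)h/v_0$. Using (b) and (6.3), we obtain for $t<S$
$$|b(x,\chi)-\hat b^0|+|\sigma(x,\chi)-\hat\sigma^0|\le K\Big(\varepsilon+\sup_{s\le t}|\Xi(s)|\Big),\tag{6.4}$$
where $\hat b^0,\hat\sigma^0$ are the coefficients of $x^0$.

The two differences on the left are the drift and diffusion of $\Xi$. The inequalities of Doob and Gronwall give $\mathbb E\sup_{t\le S}|\Xi|^2\le K\varepsilon^2$. Thus (c) causes the stopping with probability at most $Kh^{2\eta}$. The probability of (b) tends to zero with $h$, uniformly in the given pair, by Definition 6.1 and Kolmogorov's criterion.

**Step 3: stability of the feedback.** Itô's formula, (6.1), (6.3), and (6.4) give, up to $S$,
$$d\zeta=\lambda\mathsf M\zeta\,dt+\mathsf p\,dt+\mathsf q\,dW,\qquad \mathsf M=\begin{pmatrix}0&1&0\\0&0&1\\-1&-3&-3\end{pmatrix},$$
with
$$|\mathsf p|+|\mathsf q|\le K\lambda h^{1/2-2\eta}.$$
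The error in the third component is $w\,d(\partial_ev(x))$. Its coefficients are $O(\lambda^2h)$ and so satisfy this bound.

Set $\mathsf p=\mathsf q=0$ after $S$, and let $\hat\zeta$ solve the resulting linear equation on $[0,T]$, starting from zero. The characteristic polynomial of $\mathsf M$ is $(s+1)^3$. Variation of constants and the Burkholder–Davis–Gundy inequality give, for $p\ge2$,
$$\|\hat\zeta(t)\|_{L^p}\le K_p\lambda^{1/2}h^{1/2-2\eta}.$$
Together with Gronwall's inequality, they give the same bound for the supremum over any interval of length $1/\lambda$. Summing over $O(\lambda)$ such intervals, we obtain
$$\mathbb P\big(\sup_t|\hat\zeta|\ge\lambda^2h\big)\le K_p\lambda\big(\lambda^{-3/2}h^{-1/2-2\eta}\big)^p=K_p\lambda h^{\eta p}.$$
For large $p$, this tends to zero with $h$. This controls (d).

Thus, for small $h$, we have $S=T$ with probability at least $1-\kappa$. On this event, (6.3) gives $\sup|x-x^0|\le\kappa$. Finally, with $h$ fixed, choose the mesh so small that the new pair is $\varepsilon'$-approximate, using (F1). $\square$

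**Theorem 6.3.** *Let Assumption 1 hold, and fix $M>0$ and $\alpha,\kappa\in(0,1)$. There is $\varepsilon>0$ such that every $\varepsilon$-approximate pair $(x^0,u^0)$ with $|u^0|\le M$ admits a strong pair $(x,u^0+we)$ satisfying*
$$\|w\|_\alpha\le\kappa\quad\text{a.s.},\qquad \mathbb P\big(\sup_t|x-x^0|>\kappa\big)\le\kappa.$$
*Moreover, $w$ is Hölder continuous of every order below one.*

*In particular, for every bounded progressive $u^0$, there is such a process $w$ for which $u^0+we$ admits a strong solution.*

*Proof.* Choose $\alpha\le\alpha_k\uparrow1$, and put $\kappa_k=2^{-k}\kappa$ for $k\ge1$. Let $\varepsilon_k$ be given by Lemma 6.2 for $(M+|e|,\alpha_k,\kappa_k)$. We may assume that $\varepsilon_k\to0$. Set $\varepsilon=\varepsilon_1$.

Inductively, the lemma gives $\varepsilon_{k+1}$-approximate pairs $(x^k,u^k)$ with
$$u^k=u^{k-1}+w^ke,\qquad \|w^k\|_{\alpha_k}\le\kappa_k,\qquad \mathbb P\big(\sup_t|x^k-x^{k-1}|>\kappa_k\big)\le\kappa_k.$$
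The series $w=\sum_kw^k$ converges in every Hölder norm of order below one, and $\|w\|_\alpha\le\kappa$. By the Borel–Cantelli lemma, $x^k$ converges uniformly almost surely. The limit is a strong pair by (F2), and summing the probabilities gives the stated estimate. The last assertion follows from (F1). $\square$

**Corollary 6.4.** *Let Assumptions 1 and 2 hold. Suppose that $\sigma_\chi$ never vanishes, that $T>\delta/v_0$, and that $U$ is an interval. For $\alpha\in(0,1]$, there is an admissible strong pair with an $\alpha$-Hölder control if and only if $\alpha<1$.*

*Proof.* Every strong pair satisfies $(\delta/v_0,T)\subset\mathcal O$, so Theorem 5.3 excludes $\alpha=1$. For $\alpha<1$, apply Theorem 6.3 with $u^0$ equal to the midpoint of $U$. $\square$

We now turn to nonconvex domains. Fix $\mathsf u_1,\dots,\mathsf u_l\in\mathcal U_{ad}$ with $\mathsf u_1\equiv u_1$ and $\mathsf u_2\equiv u_2$. Put
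$$\mathcal S_r=\Big\{p\in\mathbb R^l:\ p_j\ge r,\ \sum_jp_j=1\Big\}.$$
A progressive $\mathcal S_0$-valued process $p$ defines the control $u[p]=\sum_jp_j\mathsf u_j$. Adding $we$ to this control amounts to adding $(w,-w,0,\dots,0)$ to $p$.

Write $\|\cdot\|$ for the norm of $L^2(dt\otimes\mathbb P)$, and set
$$\mathcal D(p)=\mathbb E\int_0^T(1-|p|^2)\,dt.$$
This quantity vanishes exactly when $p$ takes its values among the vertices of $\mathcal S_0$, almost everywhere. For such $p$, the control $u[p]$ is $U$-valued.

**Lemma 6.5.** *Let $(x^0,u[p^0])$ be a strong pair, where $p^0$ takes values in $\mathcal S_{r_0}$ for some $r_0>0$. For every $\kappa>0$, there is an admissible strong pair $(x,u[p^*])$, with $p^*$ vertex-valued, such that*
$$\|p^*-p^0\|\le\mathcal D(p^0)^{1/2}+\kappa,\qquad \mathbb P\big(\sup_t|x-x^0|>\kappa\big)\le\kappa.$$

*Proof.* Suppose that $(x^k,u[p^k])$ is a strong pair and that $p^k$ takes values in $\mathcal S_{r_k}$. Choose $0<s_k<\min(r_k,1/l)$, and express $p^k$ in barycentric coordinates of $\mathcal S_{s_k}$.

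Divide $[0,T]$ into $i$ equal cells. On each cell after the first, let $q^i$ stay at each vertex of $\mathcal S_{s_k}$ for a time equal to the integral of the corresponding coordinate over the preceding cell. On the first cell, use any vertex. Then $q^i$ is progressive. For every sample point, $q^i\to p^k$ weakly in $L^2(0,T)$. Since $|q^i|\le1$,
$$\limsup_i\|q^i-p^k\|^2\le\mathcal D(p^k).$$

The processes
$$\tilde x^i=x^k+\int_0^\cdot\big(u[q^i]-u[p^k]\big)dt$$
converge uniformly to $x^k$ almost surely. By Lemma 2.1, the defects of the pairs $(\tilde x^i,u[q^i])$ tend to zero uniformly almost surely.

For large $i$, apply Theorem 6.3 with tolerance $s_k/2$. This gives a strong pair $(x^{k+1},u[p^{k+1}])$, with $p^{k+1}$ taking values in $\mathcal S_{r_{k+1}}$ for $r_{k+1}=s_k/2$, such that
$$\mathcal D(p^{k+1})\le Ks_k,\qquad \|p^{k+1}-p^k\|\le\mathcal D(p^k)^{1/2}+Ks_k,$$
$$\mathbb P\big(\sup_t|x^{k+1}-x^k|>s_k\big)\le s_k.$$
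Here $K$ depends only on $l$ and $T$.

Choose the $s_k$ so that $\sum_k\sqrt{s_k}$ is sufficiently small. Then $p^k\to p^*$ in $L^2$, and $x^k\to x$ uniformly almost surely, with the required bounds. We have $\mathcal D(p^*)=0$, so $p^*$ is vertex-valued after a change on a null set. Fact (F2) completes the proof. $\square$

**Theorem 6.6.** *Let Assumption 1 hold. For every $u^0\in\mathcal U_{ad}$ and every $\kappa>0$, there is an admissible strong pair $(x,u)$ such that*
$$u(t)\in\{u^0(t),u_1,u_2\},\qquad (dt\otimes\mathbb P)\{u\ne u^0\}\le\kappa.$$

*Proof.* Take $l=3$ and $\mathsf u_3=u^0$. For small $r>0$, apply Theorem 6.3, with tolerance $r/2$, to the control with weights $(r,r,1-2r)$. This gives a strong pair whose weights lie in $\mathcal S_{r/2}$ and are within $Kr$ of $(0,0,1)$.

Lemma 6.5 now gives vertex-valued weights with $\|p^*-(0,0,1)\|^2\le Kr$. The corresponding control differs from $u^0$ on a set of measure at most $Kr$. $\square$

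## 7. Maximum principle

**Assumption 3.**

(i) $n=d$, and $\sigma$ has a bounded inverse.

(ii) The functions $f,g$ are Borel. The function $f$ is uniformly Lipschitz in $(y,z,u)$, and both $g$ and $f(t,x,\chi,0,0,u)$ are bounded.

We use the following standard result. A backward equation with a Lipschitz generator, a bounded terminal value, and a generator bounded at $(y,z)=0$ has a unique square-integrable solution. Moreover, $\sup|y|$ and $\int|z|^2dt$ have all moments [3, 5]. This holds in any filtration in which the driving Brownian motion has the martingale representation property.

Define the Hamiltonian
$$\mathcal H(t,x,\chi,y,z,u)=f(t,x,\chi,y,z,u)+z\,\sigma(x,\chi)^{-1}u,$$
where $z$ is a row vector, and let $\mathcal H^*=\min_{u\in U}\mathcal H$.

On the canonical space with the law $\mathbb Q$ of Proposition 2.2, the process
$$W^0=\int_0^\cdot\sigma(x,x_a)^{-1}\big(dx-b(x,x_a)\,dt\big)$$
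is a Brownian motion. A unique solution of a martingale problem has the representation property, and its initial $\sigma$-field is trivial when the initial condition is deterministic [12, Theorem III.4.29]. Hence the equation
$$Y(t)=g(x(T),x_a(T))+\int_t^T\mathcal H^*(s,x,x_a,Y,Z)\,ds-\int_t^TZ\,dW^0\tag{7.1}$$
has a unique solution, and $Y(0)$ is a constant. We regard $Y,Z$ as predictable functionals of the path $x$.

For an admissible strong pair, let $\mathbb P^0$ be the Girsanov measure under which $W+\int\sigma^{-1}u\,dt$ is a Brownian motion. Under $\mathbb P^0$, the state has law $\mathbb Q$. The density $d\mathbb P/d\mathbb P^0$ has moments bounded independently of the pair. Thus, for every nonnegative Borel functional $\Phi$,
$$\mathbb E[\Phi(x)]\le K\big(\mathbb E^{\mathbb Q}[\Phi^2]\big)^{1/2}.\tag{7.2}$$

The following lemma takes the place of spike variations. It says that strong pairs can approximately follow any feedback law.

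**Lemma 7.1.** *Let Assumptions 1 and 3(i) hold, and let $\pi(t,x)$ be a $U$-valued predictable functional on path space. Then*
$$\inf\ \mathbb E\int_0^T|u(t)-\pi(t,x)|^2dt=0,$$
*where the infimum is over admissible strong pairs.*

*Proof.* Fix $\kappa\in(0,1)$. Let $\mathsf u_1,\dots,\mathsf u_l$ be a finite $\kappa$-net of $U$ beginning with $u_1,u_2$. Let $\bar p(t,x)$ be the vertex corresponding to the first point of the net nearest to $\pi(t,x)$. It suffices to approximate $\bar p$ by the weights of admissible strong pairs. Constants below may depend on $l$.

Fix $\kappa'\in(0,1)$. Approximate $\bar p$ within $\kappa'$ in $L^2(dt\otimes\mathbb Q)$ by a functional
$$p(t,x)=\sum_i\mathbf 1_{(t_i,t_{i+1}]}(t)\,p_i\big(x(\cdot\wedge t_i)\big),$$
where the sum is finite and each $p_i$ is Lipschitz. After projecting onto $\mathcal S_0$ and contracting slightly towards its center, we may assume that $p$ takes values in $\mathcal S_r$ for some $r>0$.

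Solve the sampled equation with the feedback $u[p(t,x)]$, successively on the intervals $(t_i,t_{i+1}]$. By (F1), its defect is as small as we wish. Theorem 6.3 gives a strong pair with weights $p^1$ in $\mathcal S_{r/2}$. Lemma 6.5 then gives an admissible strong pair $(x,u[p^*])$.

Both operations move the state arbitrarily little in probability, and the first changes the weights arbitrarily little. Since $p$ is bounded and Lipschitz in the path, we can arrange that
$$\|p^1-p(\cdot,x)\|\le\kappa',\qquad \|p^*-p^1\|\le\mathcal D(p^1)^{1/2}+\kappa'.$$
By (7.2), $\|p(\cdot,x)-\bar p(\cdot,x)\|\le K\sqrt{\kappa'}$. Since $|\bar p|=1$, it follows that $\mathcal D(p^1)\le K\sqrt{\kappa'}$. Therefore
$$\|p^*-\bar p(\cdot,x)\|\le K(\kappa')^{1/4}.$$
Let $\kappa'\to0$, and then $\kappa\to0$. $\square$

**Theorem 7.2.** *Let Assumptions 1 and 3 hold. The value of Problem (O) is $Y(0)$, where $Y$ solves (7.1). An admissible strong pair $(x^*,u^*)$, with backward state $(y^*,z^*)$, is optimal if and only if*
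$$\mathcal H\big(t,x^*(t),x_a^*(t),y^*(t),z^*(t),u^*(t)\big)=\min_{u\in U}\mathcal H\big(t,x^*(t),x_a^*(t),y^*(t),z^*(t),u\big)\tag{7.3}$$
*for almost every $t$, almost surely.*

*Proof.* Let $(x,u)$ be an admissible strong pair. Evaluate $Y,Z$ along $x$, and set
$$\Upsilon(t)=\mathcal H(t,x,x_a,Y,Z,u)-\mathcal H^*(t,x,x_a,Y,Z)\ge0.$$
Since $dW^0=dW+\sigma^{-1}u\,dt$, equation (7.1) becomes
$$dY=-\big[f(t,x,x_a,Y,Z,u)-\Upsilon\big]dt+Z\,dW.$$
By (7.2), all moments of $\sup|Y|$ and $\int|Z|^2dt$ are bounded independently of the pair.

Subtract this equation from (1.2), and linearize $f$ in $(y,z)$. We obtain
$$J(x,u)-Y(0)=\mathbb E\int_0^T\Gamma(t)\Upsilon(t)\,dt.\tag{7.4}$$
Here $\Gamma>0$ solves $d\Gamma=\Gamma(f_1\,dt+f_2\,dW)$ with $\Gamma(0)=1$, and $f_1,f_2$ are bounded difference quotients of $f$. In particular, $J(x,u)\ge Y(0)$.

Let $\pi$ be a predictable selection of a minimizer of $\mathcal H(t,x,x_a,Y,Z,\cdot)$ on path space. Then $\Upsilon\le K(1+|Z|)|u-\pi|$. By (7.4) and the Cauchy–Schwarz inequality,
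$$0\le J(x,u)-Y(0)\le K\|u-\pi(\cdot,x)\|.$$
Lemma 7.1 shows that the value is $Y(0)$.

If $(x^*,u^*)$ is optimal, (7.4) gives $\Upsilon=0$. Uniqueness for (1.2) then gives $(y^*,z^*)=(Y,Z)$, and (7.3) follows.

Conversely, suppose that (7.3) holds. Then $(y^*,z^*)$ and $(Y,Z)$ solve the same backward equation driven by $W$, with Lipschitz generator $\mathcal H^*-z\sigma^{-1}u^*$. Hence $J(x^*,u^*)=Y(0)$. $\square$

**Example 7.3.** Let $n=d=1$, $\xi=0$, $b=0$, $g=0$, and $U=[-1,1]$. For any $\kappa\in(0,1)$, take
$$\sigma(x,\chi)=2+\tanh\chi,\qquad v(x)=1+\kappa\tanh x,\qquad T>\frac{\delta}{1-\kappa}.$$
For small $\kappa$, the delay is uniformly close to the constant $\delta$. Nevertheless, by Theorem 5.3, no control that is constant on a subinterval of $(\delta/(1-\kappa),T)$ admits a strong solution. In particular, no spike variation to a constant value is feasible there.

For the strictly convex cost $f=u^2$, Theorem 6.3 shows that the value is zero. It is not attained, because $u=0$ admits no strong solution.

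For the concave cost $f=1-u^2$, the value is again zero. It is attained, by Theorem 6.6 applied to the domain $\{-1,1\}$. By Theorem 5.3, every optimal control almost surely switches between $-1$ and $1$ in every subinterval of $(\delta/(1-\kappa),T)$. Such switching is much more frequent than in Fuller's classical example [2], where the switching times accumulate at a single point.
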